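\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\im}{Im}

\title{Why scattering the points does not save the Gaussian kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional variance of a Gaussian process with the Gaussian kernel can be tiny far from the data. Karvonen and Oates proved that it decays factorially on the whole domain, for arbitrary input points in dimension $d=1$ and for points containing a Cartesian grid when $d\ge2$. We prove such decay for almost any points in a minute neighbourhood of any given points, and find the sharp rate. If $n$ arbitrary points in a cube are independently and uniformly perturbed by at most $n^{-a}$ in each coordinate, the maximal variance is almost surely at most $\exp(-(c_{a,d}-o(1))n^{1/d}\log n)$, where $c_{a,d}=d^{-1}(d!)^{1/d}(1+2ad)^{1/d-1}$. This constant is best possible. The variance still vanishes everywhere for perturbations of size $\exp(-o(n^{1/(d-1)}))$, and the exponent $1/(d-1)$ is best possible. We also determine how much noise the bounds tolerate and prove a version for all stationary kernels with exponentially decaying spectral density. Finally, without any randomness, points that keep the variance from vanishing must give a kernel matrix with condition number at least $\exp(cn^{1/(d-1)})$.
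\end{abstract}

\section{Introduction}

A Gaussian process reports its uncertainty through its conditional variance, which one expects to be small near the data and large elsewhere. The \emph{Gaussian kernel}
\begin{equation}\label{eq:gaussian}
k(x,y)=\exp\bigg(-\frac{\|x-y\|_2^2}{2\ell^2}\bigg),\qquad x,y\in\R^d,
\end{equation}
with lengthscale $\ell>0$ defies this expectation. Karvonen and Oates (2026, Theorems~3.1 and~3.2) showed that, if the data are noiseless and the input points in $[a,b]^d$ include a Cartesian grid with $m$ points per side, then the variance is at most
\begin{equation}\label{eq:KO}
2d\bigg(\frac{\sqrt2(b-a)}{\ell}\bigg)^{2m}\frac1{m!}
\end{equation}
throughout $[a,b]^d$, however small a region the grid occupies.

On the line every point set is a grid. In higher dimensions almost no point set contains a grid with $m\ge2$, and some hypothesis is needed: the variance does not vanish if the points lie on an algebraic hypersurface (their Proposition~3.4). Karvonen and Oates conjectured in a footnote that an estimate like \eqref{eq:KO} nevertheless holds for ``almost any'' points.

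This article proves a strong local form of the conjecture. We let the points be placed arbitrarily, on a hypersurface for instance, and move each by a random amount of size at most $\eps$. We then determine how fast the variance must decay as a function of $n$, $\eps$ and the noise level.

\subsection{Contributions}

\paragraph{Result 1: Overconfidence near every design.}
Put $\lambda=1+2\log(1/\eps)/\log m$. Theorem~\ref{thm:main} shows that
\[
n=(1+o(1))\,\frac{\lambda^{d-1}m^d}{d!}
\]
perturbed points push the variance below $m^{-m}$ on the whole domain, with overwhelming probability and wherever the points started. For $d=1$ the perturbation drops out of this formula, as it should. For fixed $\eps$ the number of points is $d!$ times smaller than in \eqref{eq:KO}. For $d\ge2$ the theorem remains informative down to $\eps=\exp(-o(n^{1/(d-1)}))$. It also allows a nugget term.

\paragraph{Result 2: Sharpness.}
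Theorem~\ref{thm:sharp} shows that this number of points is optimal, constant included, when $\log(1/\eps)\le n^{o(1)}$. It is optimal up to a constant factor when $\log(1/\eps)=n^\gamma$ with $\gamma<1/(d-1)$. For $\gamma>1/(d-1)$ the variance need not vanish at all.

\paragraph{Result 3: Overconfidence or extreme ill-conditioning.}
Theorem~\ref{thm:any} bounds the variance for \emph{every} point set in terms of the condition number of its kernel matrix. For $d=1$ it gives back the factorial rate in \eqref{eq:KO}. For $d\ge2$ it shows that the variance can stay large only if the condition number is at least $\exp(cn^{1/(d-1)})$.

\medskip
Section~\ref{sec:analytic} extends Result~1, without sharp constants, to analytic kernels.

\subsection{Scattered points in the literature}

The closest work is that of Karvonen and Oates (2026). For $d=1$, results for arbitrary points were obtained earlier by Yarotsky (2013) and by Karvonen and Suzuki (2022), who also proved lower bounds by means of weighted polynomials. The qualitative question of whether the variance can vanish away from the data was studied by Vazquez and Bect (2010).

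For $d\ge2$ the standard estimates have the form $\exp(-c|\log h|/h)$, where $h$ is the fill distance (Wendland, 2005, Section~11.4; Rieger and Zwicknagl, 2010). For independent uniform points they give a weaker form of the case $\eps=1$ of our theorem. Recovery from independent and identically distributed points is surveyed by Krieg and Ullrich (2026), and Yomdin (2011) proved Remez inequalities for finite sets with large covering numbers. Our points need not be identically distributed, need not fill any open set, and may lie extremely close to a hypersurface. Perturbing a worst-case input at random is the \emph{smoothed analysis} of Spielman and Teng (2004). That a small variance forces ill-conditioning is classical (Schaback, 1995); Theorem~\ref{thm:any} shows that a large variance does so too.

The proofs borrow several ideas. Lemma~\ref{lem:count} is modelled on the comparison of capacities of Alexander and Taylor (1984), and it exploits displacement structure, whose effect on singular values is studied by Beckermann and Townsend (2017). We use the Ohsawa--Takegoshi theorem as Demailly (1992) did to approximate plurisubharmonic functions. The probabilistic step is a sample compression argument in the sense of Littlestone and Warmuth (1986). Estimates like Lemma~\ref{lem:small} are known (Nazarov, Sodin and Volberg, 2003); we prove the version we need.

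\subsection{What remains?}

When $\log(1/\eps)$ is a power of $n$, we determine the worst-case logarithm of the variance only up to a constant factor. At the threshold $\log(1/\eps)\approx n^{1/(d-1)}$ a factor $\log n$ separates our two bounds. Our auxiliary constants are not explicit, so for a small grid \eqref{eq:KO} remains the estimate to use.

\section{Gaussian processes and jittered designs}

\subsection{Conditional variance}

We work on $D=[-1,1]^d$. Any bounded domain fits in a cube, and rescaling the cube only changes $\ell$. Let $X_n=\{x_1,\dots,x_n\}$ be distinct points, and let $\mathcal D_n$ consist of observations at these points with noise variance $\sigma^2\ge0$. The conditional variance is
\[
\V_\sigma(x\mid\mathcal D_n)=k(x,x)-\mathsf k_n(x)^\top(\K_n+\sigma^2\I)^{-1}\mathsf k_n(x),
\]
where $\K_n=(k(x_i,x_j))_{i,j=1}^n$ and $\mathsf k_n(x)=(k(x,x_i))_{i=1}^n$. We abbreviate
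\[
v_\sigma(X_n)=\sup_{x\in D}\V_\sigma(x\mid\mathcal D_n).
\]
This quantity is non-decreasing in $\sigma$ and does not increase when points are added.

\subsection{Jittered designs}

Let $\eps\in(0,1]$ and fix any \emph{centres} $a_1,\dots,a_n$ such that the cubes $Q_i=a_i+[-\eps,\eps]^d$ lie in $D$. The cubes may overlap or coincide. We call $X_n$ an \emph{$\eps$-jittered design} if the $x_i$ are independent and $x_i$ is uniform on $Q_i$. For real $m>1$ we write
\begin{equation}\label{eq:lambda}
\lambda=1+\frac{2\log(1/\eps)}{\log m},\qquad\text{so that}\qquad \frac{\eps^2}{m}=m^{-\lambda}.
\end{equation}

\section{Why scattering the points does not help}\label{sec:main}

Throughout this section $k$ is the Gaussian kernel \eqref{eq:gaussian}.

\subsection{Overconfidence without grids}

\begin{theorem}[Overconfidence near any design]\label{thm:main}
Let $d\ge1$ and $\eta\in(0,1]$. There are $m_0,c>0$, depending only on $d$, $\ell$ and $\eta$, with the following property. Let $m\ge m_0$, $\eps\in(0,1]$ and $\sigma\ge0$, and suppose that
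\begin{equation}\label{eq:hyp}
n\ge(1+\eta)\frac{\lambda^{d-1}m^d}{d!}\qquad\text{and}\qquad\frac{\sigma^2}{n}\le m^{-(1+\eta)\lambda m}.
\end{equation}
Then every $\eps$-jittered design satisfies
\[
\sup_{x\in D}\V_\sigma(x\mid\mathcal D_n)\le m^{-m}
\]
with probability at least $1-m^{-c\lambda n}$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofs-main}. We show that a large variance forces a weighted evaluation operator to have low numerical rank, and that this is improbable.
\end{proof}

Neither condition in \eqref{eq:hyp} can be improved.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $d\ge1$, $\eta\in(0,1)$ and $b>0$. There are $m_0,\delta,c>0$, depending only on $d$, $\ell$, $\eta$ and $b$, with the following property. Let $m\ge m_0$, $\eps\in(0,1]$ and $\sigma\ge0$, and suppose that one of the following holds:
\begin{itemize}
\item[(a)] $n\le(1-\eta)\lambda^{d-1}m^d/d!$ and $\lambda\le m^\delta$;
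\item[(b)] $n\le c\lambda^{d-1}m^d$ and $\lambda\le m^b$;
\item[(c)] $\sigma^2/n\ge m^{-(1-\eta)\lambda m}$.
\end{itemize}
Then some $\eps$-jittered design satisfies $v_\sigma(X_n)>m^{-m}$ with probability at least $1-m^{-\delta}$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofs-main}. The centres are placed on a hyperplane.
\end{proof}

The critical number of points has a simple reading. Within distance $\eps$ of the hyperplane $y_d=0$, the basis function of the kernel that corresponds to the monomial $y^\alpha$ has squared size roughly $m^{-(\alpha_1+\dots+\alpha_{d-1}+\lambda\alpha_d)}$. About $\lambda^{d-1}m^d/d!$ of these functions are more visible than the one that corresponds to $y_d^m$, and each absorbs one observation. Theorem~\ref{thm:main} says that no arrangement of the centres can do worse than this count.

\begin{corollary}[Rates]\label{cor:rates}
Let $d\ge2$, and for each $n$ let $X_n$ be an $\eps_n$-jittered design.
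\begin{itemize}
\item[(a)] If $\eps_n=n^{-a}$ with $a\ge0$, then almost surely
\[
\limsup_{n\to\infty}\frac{\log v_0(X_n)}{n^{1/d}\log n}\le-\frac{(d!)^{1/d}}{d\,(1+2ad)^{1-1/d}}.
\]
For suitable centres the quotient converges in probability to the right-hand side.
\item[(b)] If $\log(1/\eps_n)=n^\gamma$ with $0<\gamma<1/(d-1)$, then almost surely
\[
\log v_0(X_n)\le-c\,n^{(1-\gamma(d-1))/d}(\log n)^{2-1/d}
\]
for large $n$. For suitable centres the reverse inequality holds, with another constant, with probability tending to one.
\item[(c)] If $\log(1/\eps_n)=o(n^{1/(d-1)})$, then $v_0(X_n)\to0$ almost surely. If instead $\log(1/\eps_n)\ge Cn^{1/(d-1)}\log n$, then for suitable centres $v_0(X_n)\ge c$ with probability tending to one.
\end{itemize}
The constants $C,c>0$ depend only on $d$, $\ell$ and, in (b), $\gamma$.
\end{corollary}
\begin{proof}
See Section~\ref{sec:proofs-main}.
\end{proof}

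The next corollary measures the set of designs that the words ``almost any'' exclude.

\begin{corollary}[The exceptional designs]\label{cor:measure}
Let $d\ge2$. There are $m_0,c>0$, depending only on $d$ and $\ell$, such that for $m\ge m_0$ and $n\ge2m^d/d!$,
\[
\frac{\vol\{(x_1,\dots,x_n)\in D^n: v_0(X_n)>m^{-m}\}}{\vol(D^n)}\le m^{-cn(n/m^d)^{1/(d-1)}}.
\]
\end{corollary}
\begin{proof}
See Section~\ref{sec:proofs-main}.
\end{proof}

\begin{remark}[Adaptive choices]
Suppose that each cube $Q_i$ is chosen after seeing the earlier data, as in Bayesian optimisation. The joint density of the points is then at most $\eps^{-dn}\le m^{d\lambda n/2}$ times the uniform one. By Corollary~\ref{cor:measure}, we still have $v_0(X_n)\le m^{-m}$ with probability at least $1-m^{-\lambda n}$ once $n\ge C\lambda^{d-1}m^d$. Moreover, the proof of Theorem~\ref{thm:main} uses a single exceptional event for all lengthscales greater than or equal to $\ell$. The theorem therefore applies to any estimated lengthscale that is bounded from below.
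\end{remark}

For $\sigma>0$, Karvonen and Oates (2026, Theorem~3.5) proved that the variance vanishes but gave no rate. The endpoint $\eps=1$ of Theorem~\ref{thm:main} supplies the rate for independent points at all noise levels.

\begin{corollary}[Regression]\label{cor:iid}
Let $d\ge1$, let $x_1,x_2,\dots$ be independent samples from an absolutely continuous distribution on $\R^d$, and let $\sigma_n\ge0$ be a bounded sequence. Put
\[
L_n=\min\{d^{-1}(d!\,n)^{1/d}\log n,\ \log(n/\sigma_n^2)\}.
\]
Then $\log v_{\sigma_n}(X_n)/L_n\to-1$ almost surely.
\end{corollary}
\begin{proof}
See Section~\ref{sec:proofs-main}.
\end{proof}

With a fixed nugget the maximal variance is thus $n^{-1+o(1)}$, even if no point ever falls in $D$.

\subsection{The price in conditioning}

We now drop all randomness. Let $\cond(\K_n)$ be the ratio of the largest to the smallest eigenvalue of $\K_n$.

\begin{theorem}[Arbitrary points]\label{thm:any}
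Let $d\ge1$. There is $C>0$, depending only on $d$ and $\ell$, with the following property. If $X_n\subset D$ are any points and $4\le m\le M$ are real numbers such that
\[
\cond(\K_n)\le m^M\qquad\text{and}\qquad n\ge\Big(1+\frac{C}{\log m}\Big)\frac{M^d-(M-m)^d}{d!},
\]
then $v_0(X_n)\le m^{-m}$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofs-main}.
\end{proof}

For $d=1$ the second hypothesis does not involve $M$, so the first can always be met, and we recover a bound of the form $C^n/n!$ for all point sets. For $d\ge2$, suppose that $v_0(X_n)$ stays bounded away from zero. Fix $m\ge4$ with $m^{-m}<\inf_n v_0(X_n)$ and take $M=\max\{m,\log\cond(\K_n)/\log m\}$. The second hypothesis must fail, and so
\[
\cond(\K_n)\ge\exp(cn^{1/(d-1)})
\]
for large $n$. This is far larger than the bound $\exp(cn^{1/d}\log n)$ that Karvonen and Oates (2026, Corollary~3.7) obtained for grids.

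\section{Analyticity suffices}\label{sec:analytic}

The form of the Gaussian kernel enters our upper bounds only through the growth of its extension to $\C^d$. The same method gives a rate, for jittered designs, in the setting of Theorem~4.3 of Karvonen and Oates (2026). We write $(\mathcal F\Phi)(\omega)=(2\pi)^{-d/2}\int\Phi(x)e^{-ix\cdot\omega}\,dx$.

\begin{theorem}[Analytic kernels]\label{thm:analytic}
Let $k(x,y)=\Phi(x-y)$ be strictly positive-definite, with $\Phi$ continuous and integrable and $(\mathcal F\Phi)(\omega)=O(e^{-a\|\omega\|_2})$ for some $a>0$. There are $C,c>0$, depending only on $d$ and $\Phi$, such that for every $\sigma\ge0$ and $\eps\in(0,1]$, every $\eps$-jittered design satisfies
\[
v_\sigma(X_n)\le C\exp\bigg(-\frac{c\,n^{1/d}}{L^{1-1/d}}\bigg)+C\Big(\frac{\sigma^2}{n}\Big)^{c/L},\qquad L=\log(e/\eps),
\]
with probability at least $1-e^{-cn}$.
\end{theorem}
\begin{proof}
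See Section~\ref{sec:proofs-analytic}.
\end{proof}

In particular, the first assertion of Corollary~\ref{cor:rates}(c) holds for all these kernels, among them the integrable inverse multiquadrics.

\section{Proofs}

The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on $n$, $m$, $\eps$, $\sigma$, $R$ or the points. We write $|z|$ for the maximum norm of $z\in\C^d$ and $|\alpha|$ for the sum of the entries of a multi-index.

\subsection{Reproducing kernel Hilbert spaces}

Let $H(k)$ be the reproducing kernel Hilbert space of $k$, with norm $\|\cdot\|_k$. The following lemma is standard.

\begin{lemma}\label{lem:dual}
For $\sigma\ge0$,
\[
\V_\sigma(x\mid\mathcal D_n)=\max\Big\{f(x)^2: f\in H(k),\ \|f\|_k^2+\sigma^{-2}\sum_{i=1}^nf(x_i)^2\le1\Big\},
\]
where for $\sigma=0$ the constraint means that $\|f\|_k\le1$ and $f$ vanishes on $X_n$.
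\end{lemma}
\begin{proof}
Put $u=(\K_n+\sigma^2\I)^{-1}\mathsf k_n(x)$ and $h=k(\cdot,x)-\sum_iu_ik(\cdot,x_i)$. Then $h(x_i)=\sigma^2u_i$. Hence $h$ represents evaluation at $x$ for the inner product defined by the constraint (for $\sigma=0$, on the subspace of functions vanishing on $X_n$). The maximum is therefore $h(x)=\V_\sigma(x\mid\mathcal D_n)$.
\end{proof}

For a stationary kernel with continuous and integrable $\Phi$ we have $\|f\|_k^2=(2\pi)^{-d/2}\int|\mathcal Ff|^2/\mathcal F\Phi$ (Wendland, 2005, Theorem~10.12). By Fourier inversion and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:extension}
|f(z)|^2\le\|f\|_k^2\,(2\pi)^{-d/2}\int_{\R^d}(\mathcal F\Phi)(\omega)e^{-2\omega\cdot\im z}\,d\omega,
\end{equation}
and $f$ extends holomorphically to any open tube about $\R^d$ on which the integral is finite. Let $\B_R$ be the set of holomorphic functions on $\{z\in\C^d:|\im z|<4R\}$ that are bounded by one. For the Gaussian kernel the right-hand side of \eqref{eq:extension} equals $\|f\|_k^2\exp(2\|\im z\|_2^2/\ell^2)$. Given $m>1$, put
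\begin{equation}\label{eq:parameters}
R=\sqrt m,\qquad B=e^{16dm/\ell^2},\qquad \mu=m+\frac{\log B}{\log R}=m\Big(1+\frac{32d}{\ell^2\log m}\Big).
\end{equation}
Then $\|f\|_k\le1$ implies $f/B\in\B_R$, and $BR^{-\mu}=m^{-m/2}$.

For lower bounds we use $\varphi(y)=\exp(-\|y\|_2^2/(2\ell^2))$. For the Gaussian kernel and any real polynomial $p(y)=\sum_\alpha p_\alpha y^\alpha$ we have (Minh, 2010)
\begin{equation}\label{eq:fock}
\|\varphi p\|_k^2=\sum_\alpha\ell^{2|\alpha|}\alpha!\,p_\alpha^2.
\end{equation}

\subsection{Holomorphic functions}

We use three classical theorems.

\smallskip\noindent\emph{Hadamard's theorem.} For holomorphic $F\not\equiv0$, the function $\log\max_{|z-a|\le\rho}|F(z)|$ is convex in $\log\rho$. This is the three-circle theorem applied on complex lines through $a$.

\smallskip\noindent\emph{Cartan's estimate} (Levin, 1964, Chapter~I, Theorem~11). Let $\phi$ be holomorphic on the disc $|t|\le2e\rho$, with $\phi(0)\ne0$ and $|\phi|\le e^A|\phi(0)|$, and let $0<h\le1$. Then $|\phi(t)|\ge(h/31)^A|\phi(0)|$ for all $|t|\le\rho$ outside a family of discs whose radii sum to at most $4h\rho$.

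\smallskip\noindent\emph{Extension from a point} (Ohsawa and Takegoshi, 1987; see Demailly, 1992, Section~3). Let $\psi$ be plurisubharmonic on $\Omega=\{\zeta\in\C^d:|\zeta|<2\}$ with $\psi(0)>-\infty$. There is a holomorphic $g$ on $\Omega$ such that
\begin{equation}\label{eq:OT}
g(0)=1\qquad\text{and}\qquad\int_\Omega|g|^2e^{-\psi}\le Ce^{-\psi(0)},
\end{equation}
where $C$ depends only on $d$.

\begin{lemma}\label{lem:small}
Let $G$ be holomorphic near $\{|z|\le20\}$ and let $W=\max_{|z|\le2}|G(z)|>0$. If $A\ge1$ and $|G(z)|\le e^AW$ for $|z|\le20$, then
\[
\vol\{y\in D:|G(y)|\le uW\}\le Cu^{c/A}\qquad(0<u\le1),
\]
where $C$ and $c$ depend only on $d$. In particular, if $T\ge1$ and $p$ is a polynomial of degree at most $T$ with a coefficient of modulus at least one, then
\begin{equation}\label{eq:poly-small}
\vol\{y\in D:|p(y)|\le u\}\le Cu^{c/T}\qquad(0<u\le1).
\end{equation}
\end{lemma}
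\begin{proof}
Start from a point $z$ with $|z|\le2$ and $|G(z)|=W$. Apply Cartan's estimate in the first coordinate, centred at $z_1$, with $\rho=3$ and $h=1/24$. The exceptional discs cannot cover $[-1,1]$, so we can move the first coordinate into $[-1,1]$ while keeping $|G|\ge e^{-CA}W$. Repeating this in the other coordinates gives $y^0\in D$ with $|G(y^0)|\ge e^{-CA}W$.

Every point of $D$ has the form $y^0+t\xi$ with $0\le t\le2$, $\xi\in\R^d$ and $|\xi|=1$. For each $\xi$, Cartan's estimate with $\rho=2$ gives $|G(y^0+t\xi)|>(h/C)^{CA}W$ outside a set of $t$ of length at most $16h$. In polar coordinates the exceptional points have volume at most $Ch$. Choose $h$ with $(h/C)^{CA}=u$; if this $h$ exceeds one, the claim is trivial.

For the polynomial, $W\ge1$ by Cauchy's inequalities. The maximum principle applied to $t^{-\deg p}p(tz)$ on $|t|\ge1$ shows that we may take $A=T\log10$.
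\end{proof}

\subsection{Counting eigenvalues}

Let $H^2$ be the Hardy space of the unit polydisc, in which the monomials $\zeta^\alpha$ form an orthonormal basis. Its norm $\|\cdot\|$ is at most the supremum norm. Given $R\ge2$, points $\zeta_1,\dots,\zeta_n$ with $|\zeta_i|\le1/R$, and weights $\tau_i>0$, define $E\colon H^2\to\C^n$ by $(Eg)_i=g(\zeta_i)/\tau_i$. For $j\in\N_0$ put
\[
\Theta_j=\inf\{\|g\|^2+R^{-2j}\|Eg\|_2^2: g\in H^2,\ g(0)=1\}.
\]
The next lemma bounds the numerical rank of $E$ by a sum over only $d-1$ indices. For $d=1$ the sum has the single term $\log\Theta_0$.

\begin{lemma}\label{lem:count}
Let $N$ be the number of eigenvalues of $EE^*$ that are at least $R^2$. Then
\begin{equation}\label{eq:count}
N\log(R^2/2)\le\sum_{\gamma\in\N_0^{d-1}}\log\Theta_{|\gamma|}.
\end{equation}
In particular, let $t\ge1$ and suppose that $\Theta_j\le C_1R^{2h(j)}$ for $j\le t$ and $\Theta_j\le1+R^{-2(j-t)}$ for $j>t$. Then
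\begin{equation}\label{eq:count2}
N\le\frac{\log R^2}{\log(R^2/2)}\sum_{\gamma\in\N_0^{d-1},\,|\gamma|\le t}h(|\gamma|)+Ct^{d-1},
\end{equation}
where $C$ depends only on $d$ and $C_1$.
\end{lemma}
\begin{proof}
Put $u_\alpha=E\zeta^\alpha$ and $\Delta(\Lambda)=\det(\I+\sum_{\alpha\in\Lambda}u_\alpha u_\alpha^*)$ for $\Lambda\subset\N_0^d$. Let $E_\Lambda$ be the restriction of $E$ to the closed span $H_\Lambda$ of the monomials indexed by $\Lambda$. For $\alpha\notin\Lambda$, the matrix determinant lemma and the solution of a regularised least squares problem give
\begin{equation}\label{eq:pivot}
\frac{\Delta(\Lambda\cup\{\alpha\})}{\Delta(\Lambda)}=1+u_\alpha^*(\I+E_\Lambda E_\Lambda^*)^{-1}u_\alpha=\min_{G\in\zeta^\alpha+H_\Lambda}\big(\|G\|^2+\|EG\|_2^2\big).
\end{equation}
List the multi-indices whose first entry is zero as $\gamma^1,\gamma^2,\dots$, in order of non-decreasing degree, and let $\Lambda_p=\N_0^d\setminus\{\gamma^1,\dots,\gamma^p\}$. If $g(0)=1$, then $G=\zeta^{\gamma^p}g$ lies in $\zeta^{\gamma^p}+H_{\Lambda_p}$, because all its other monomials have degree greater than $|\gamma^p|$. Also $\|G\|=\|g\|$ and $\|EG\|_2\le R^{-|\gamma^p|}\|Eg\|_2$. Thus \eqref{eq:pivot} gives $\Delta(\Lambda_{p-1})/\Delta(\Lambda_p)\le\Theta_{|\gamma^p|}$.

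Multiply these inequalities. The series $\sum_\alpha u_\alpha u_\alpha^*$ converges to $EE^*$, and its part with $\alpha_1\ge1$ equals $ZEE^*Z^*$, where $Z$ is the diagonal matrix of the first coordinates of the $\zeta_i$. Since $Z^*Z\le R^{-2}\I$,
\[
\det(\I+ZEE^*Z^*)=\det\big(\I+(EE^*)^{1/2}Z^*Z(EE^*)^{1/2}\big)\le\det(\I+R^{-2}EE^*).
\]
Therefore
\[
\prod_\gamma\Theta_{|\gamma|}\ge\frac{\det(\I+EE^*)}{\det(\I+R^{-2}EE^*)}.
\]
An eigenvalue $s$ of $EE^*$ contributes the factor $(1+s)/(1+s/R^2)$, which is at least one, and at least $R^2/2$ if $s\ge R^2$. This proves \eqref{eq:count}. Inequality \eqref{eq:count2} follows because $\sum_\gamma\min\{1,4^{t-|\gamma|}\}\le Ct^{d-1}$.
\end{proof}

\subsection{Functions that are small on a jittered design}

Theorems~\ref{thm:main} and~\ref{thm:analytic} rest on the following statement, in which no kernel appears.

\begin{proposition}\label{prop:core}
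Let $\eta\in(0,1]$. There are $R_0\ge10$ and $m_0,c>0$, depending only on $d$ and $\eta$, with the following property. Let $R\ge R_0$, $m\ge m_0$, $\eps\in(0,1]$ and $\lambda=1+\log(1/\eps)/\log R$. Let $X_n$ be an $\eps$-jittered design with $n\ge(1+\eta)\lambda^{d-1}m^d/d!$. Then, outside an event of probability at most $R^{-c\lambda n}$, every $F\in\B_R$ with
\begin{equation}\label{eq:mean-square}
\frac1n\sum_{i=1}^n|F(x_i)|^2\le R^{-2(1+\eta)\lambda m}
\end{equation}
satisfies $\sup_D|F|\le R^{-m}$.
\end{proposition}
\begin{proof}
Note that $\eps/R=R^{-\lambda}$. Put
\[
s=\frac{\eta m}{20d},\qquad m'=m+3s,\qquad\varsigma=R^{-\lambda m'},\qquad n_0=\Big\lceil(1+\eta)\frac{\lambda^{d-1}m^d}{d!}\Big\rceil.
\]
Then $(m'/m)^d\le1+\eta/4$ and $n_0\le3(\lambda m)^d$. By taking $m_0$ large we ensure, for all $\lambda\ge1$ and $R\ge10$, that
\begin{equation}\label{eq:absorb}
s\ge d\qquad\text{and}\qquad4n_0R\le R^{\lambda s/2}.
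\end{equation}
In Steps 1--4 we assume that $n=n_0$. Call the design \emph{bad} if there are $F\in\B_R$ and $x\in D$ with $|F(x_i)|\le\varsigma$ for all $i$ and $|F(x)|>R^{-m}$. In Steps 1--3 we fix a bad design and such $F$ and $x$.

\smallskip\noindent\emph{Step 1: Weights.}
Let $w_i=\max_{|z-a_i|\le2\eps}|F(z)|$. We have $|x-a_i|\le2$ and $2=(2\eps)^{1/\lambda}(2R)^{1-1/\lambda}$. Hadamard's theorem therefore gives $|F(x)|\le w_i^{1/\lambda}$, so that
\begin{equation}\label{eq:w}
w_i\ge R^{-\lambda m}.
\end{equation}
For $G\in\B_R$ write $\widetilde G(\zeta)=G(x+2R\zeta)$. This function is holomorphic and bounded by one on $\Omega$. Define $E$, $\Theta_j$ and $N$ as in Lemma~\ref{lem:count}, using
\[
\zeta_i=\frac{x_i-x}{2R}\qquad\text{and}\qquad\tau_i=R^{-\lambda s}w_i\ge R^{-\lambda(m+s)}.
\]

\smallskip\noindent\emph{Step 2: The numerical rank is at most $(1-\eta/4)n$.}
We claim that
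\begin{equation}\label{eq:Theta}
\Theta_j\le CR^{2(m'-j/\lambda)}\quad(j\le\lambda m'),\qquad\Theta_j\le1+R^{-2(j-\lambda m')}\quad(j>\lambda m').
\end{equation}
For $j>\lambda m'$ take $g=1$, for which $\|Eg\|_2^2\le nR^{2\lambda(m+s)}\le R^{2\lambda m'}$ by \eqref{eq:absorb}. For $j<3\lambda s$ take $g=\widetilde F/F(x)$. Then $\|g\|^2\le R^{2m}$ and $\|Eg\|_2^2\le nR^{-4\lambda s}R^{2m}\le R^{2m}$, while $m\le m'-j/\lambda$.

For $3\lambda s\le j\le\lambda m'$ we need a substitute for a fractional power of $F$. Let $\theta=(m'-j/\lambda)/m\in[0,1]$ and apply \eqref{eq:OT} with $\psi=2\theta\log|\widetilde F|$ (with $\psi=0$ if $\theta=0$). We obtain $g$ with $g(0)=1$ and
\[
\int_\Omega|g|^2|\widetilde F|^{-2\theta}\le CR^{2\theta m}.
\]
Since $|\widetilde F|\le1$, the mean value inequality on polydiscs of radius one gives $\|g\|\le\sup_{|\zeta|<1}|g|\le CR^{\theta m}$. The polydisc with centre $\zeta_i$ and radius $\eps/(2R)=R^{-\lambda}/2$ lies in $\Omega$, and $|\widetilde F|\le w_i$ on it. The mean value inequality on this polydisc gives $|g(\zeta_i)|\le CR^{d\lambda}w_i^\theta R^{\theta m}$. By \eqref{eq:w}, $w_i^{\theta-1}\le R^{(1-\theta)\lambda m}=R^{j-3\lambda s}$. Hence
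\[
R^{-j}\frac{|g(\zeta_i)|}{\tau_i}\le CR^{\theta m}R^{d\lambda-2\lambda s}\le CR^{\theta m}R^{-\lambda s}.
\]
By \eqref{eq:absorb}, $R^{-2j}\|Eg\|_2^2\le CR^{2\theta m}$. This proves \eqref{eq:Theta}.

Comparing each $\gamma$ with the cube $\gamma+[0,1]^{d-1}$ gives
\[
\sum_{|\gamma|\le\lambda m'}\Big(m'-\frac{|\gamma|}\lambda\Big)\le\int_{[0,\infty)^{d-1}}\Big(m'+d-\frac{\|u\|_1}\lambda\Big)_+du=\frac{\lambda^{d-1}(m'+d)^d}{d!}.
\]
So \eqref{eq:count2} yields, for $R_0$ and $m_0$ large,
\begin{equation}\label{eq:rank}
N\le\frac{\log R^2}{\log(R^2/2)}\frac{\lambda^{d-1}(m'+d)^d}{d!}+C(\lambda m')^{d-1}\le\Big(1+\frac\eta2\Big)\frac{\lambda^{d-1}m^d}{d!}\le\Big(1-\frac\eta4\Big)n.
\end{equation}

\smallskip\noindent\emph{Step 3: Compression.}
For $J\subset\{1,\dots,n\}$ define
\[
U_J=\{G\in\B_R:|G(x_l)|\le\varsigma\text{ for all }l\in J\},\qquad S_J(z)=\max_{G\in U_J}|G(z)|,
\]
and $W_{J,i}=\max_{|z-a_i|\le2\eps}S_J(z)$. These objects depend on the design only through $(x_l)_{l\in J}$, and they do not involve $F$ or $x$. By Montel's theorem the maxima are attained and are upper semicontinuous in $z$ and the points, hence measurable. For $i\notin J$ let $\mathcal E_{J,i}$ be the event that
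\[
W_{J,i}\ge R^{-\lambda m}\qquad\text{and}\qquad S_J(x_i)\le R^{-\lambda s/2}W_{J,i}.
\]
We show that for our bad design there is $J$ with $|J|=N$ such that $\mathcal E_{J,i}$ occurs for all $i\notin J$.

Let $Y\subset\C^n$ be the span of the eigenvectors of $EE^*$ with eigenvalues at least $R^2$. Form a matrix whose columns are a basis of $Y$, and let $J$ index $N$ rows whose determinant has maximal modulus ($J=\emptyset$ if $N=0$). By Cramer's rule, $|y_i|\le\sum_{l\in J}|y_l|$ for all $y\in Y$ and all $i$. Let $G\in U_J$. Since $\|\widetilde G\|\le1$, the vector $E\widetilde G$ is within Euclidean distance $R$ of some $y\in Y$. For $l\in J$ we have $|(E\widetilde G)_l|\le\varsigma/\tau_l\le1$, so $|y_l|\le1+R$. It follows that
\[
|G(x_i)|\le(R+N(1+R))\tau_i\le3nR\,R^{-\lambda s}w_i\le R^{-\lambda s/2}w_i.
\]
Because $F\in U_J$, we have $W_{J,i}\ge w_i\ge R^{-\lambda m}$. Thus $\mathcal E_{J,i}$ occurs.

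\smallskip\noindent\emph{Step 4: Bad designs are improbable.}
Now fix $J$ and condition on $(x_l)_{l\in J}$. The events $\mathcal E_{J,i}$, $i\notin J$, are then independent. Suppose that $W_{J,i}\ge R^{-\lambda m}$, and choose $G\in U_J$ with $\max_{|z-a_i|\le2\eps}|G(z)|=W_{J,i}$. Hadamard's theorem for the radii $2\eps<20\eps\le2R$ gives
\[
\frac{\max_{|z-a_i|\le20\eps}|G(z)|}{W_{J,i}}\le\Big(\frac1{W_{J,i}}\Big)^{\log10/(\lambda\log R)}\le10^m.
\]
On $\mathcal E_{J,i}$ we have $|G(x_i)|\le R^{-\lambda s/2}W_{J,i}$. By Lemma~\ref{lem:small}, applied to $z\mapsto G(a_i+\eps z)$ with $A=m\log10$, this has conditional probability at most $CR^{-c\lambda s/m}$. The ratio $s/m=\eta/(20d)$ is constant. By \eqref{eq:rank} and Step~3, every bad design lies in the event
\[
\mathcal E=\bigcup_{|J|\le(1-\eta/4)n}\ \bigcap_{i\notin J}\mathcal E_{J,i}.
\]
For $R_0$ large, $\mathbb P(\mathcal E)\le2^{n}(CR^{-c\lambda})^{\eta n/4}\le R^{-c_1\lambda n_0}$, where $c_1>0$ depends only on $d$ and $\eta$.

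\smallskip\noindent\emph{Step 5: General $n$.}
Choose $\nu=\lfloor n/n_0\rfloor\ge n/(2n_0)$ disjoint blocks of $n_0$ indices. Suppose that $F\in\B_R$ satisfies \eqref{eq:mean-square} and $\sup_D|F|>R^{-m}$. The number of indices with $|F(x_i)|>\varsigma$ is at most
\[
nR^{-2\lambda(\eta m-3s)}\le nR^{-\lambda s}\le\frac n{4n_0}\le\frac\nu2.
\]
So at least half of the blocks are bad, and $\mathcal E$ occurs for each of them. The blocks are independent. For $R_0$ large, the probability of this is at most $2^\nu R^{-c_1\lambda n_0\nu/2}\le R^{-c_1\lambda n/8}$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}\label{sec:proofs-main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $R$, $B$ and $\mu$ from \eqref{eq:parameters}. Then the $\lambda$ of Proposition~\ref{prop:core} is that of \eqref{eq:lambda}. For large $m$ we have $(1+\eta/2)(\mu/m)^d\le1+\eta$, so the proposition applies with $\mu$ and $\eta/2$ in place of $m$ and $\eta$. If $f$ satisfies the constraint in Lemma~\ref{lem:dual}, then $F=f/B\in\B_R$ and
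\[
\frac1n\sum_i|F(x_i)|^2\le\frac{\sigma^2}n\le R^{-2(1+\eta/2)\lambda\mu}.
\]
Outside an event of probability at most $m^{-c\lambda n/2}$, every such $f$ therefore satisfies $\sup_D|f|\le BR^{-\mu}=m^{-m/2}$.
\end{proof}

The lower bounds come from the following construction. Write $y=(y',y_d)$ and $\alpha=(\alpha',\alpha_d)$.

\begin{lemma}\label{lem:slab}
There are $c_0=c_0(d)>0$ and $C=C(d,\ell)$ with the following property. Let $\beta>0$ and $\kappa\ge1$, let $q\ge1$ and $r\ge0$ be integers, and put $T=\kappa q$ and $\bar q=q+\lceil\beta q\rceil$. Suppose that $T$ is sufficiently large in terms of $d$, $\ell$ and $\beta$, and that
\begin{equation}\label{eq:slab-hyp}
T^\kappa\le q/\eps^2\qquad\text{and}\qquad n\le\kappa^{d-1}q^d/d!.
\end{equation}
Then some $\eps$-jittered design satisfies
\[
v_0(X_n)\ge C^{-(\bar q+r)}\,\bar q^{\,-\bar q}\,(T+\bar q+r)^{-r}
\]
with probability at least $1-CT^{d-c_0\beta}/(r+1)^d$.
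\end{lemma}
\begin{proof}
Draw the centres independently and uniformly from $[-1+\eps,1-\eps]^{d-1}\times\{0\}$. By Fubini's theorem it suffices to prove the probability bound for these random centres. The rescaled points $\xi_i=(x_i',x_{i,d}/\eps)\in D$ are independent. Their densities are at most one, because $\max\{2\eps,2-2\eps\}\ge1$.

Let $\Gamma=\{\alpha\in\N_0^d:|\alpha'|/\kappa+\alpha_d\le q\}$. The cubes $\alpha+[0,1]^d$, $\alpha\in\Gamma$, cover a simplex of volume $\kappa^{d-1}q^d/d!$, so $|\Gamma|\ge n$. Hence for each $i$ there is a real polynomial $p_i$ with exponents in $\Gamma$ that vanishes at all $\xi_l$, $l\ne i$, and whose largest coefficient has modulus one. Gaussian elimination produces it as a measurable function of $(\xi_l)_{l\ne i}$. Its degree is at most $T$. Let
\[
I=\{i:|p_i(\xi_i)|\le T^{-\beta T/4}\}.
\]
By \eqref{eq:poly-small} and $n\le T^d$, we have $\mathbb E|I|\le CT^{d-c_0\beta}$. By Markov's inequality, $|I|<\binom{r+d}d$ with the stated probability. We work on this event.

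Put $P_i(y)=p_i(y',y_d/\eps)$. For $\alpha\in\Gamma$, \eqref{eq:slab-hyp} gives $\alpha!\,\eps^{-2\alpha_d}\le T^{|\alpha'|}(q/\eps^2)^{\alpha_d}\le(q/\eps^2)^q$. By \eqref{eq:fock}, $\|\varphi P_i\|_k\le C^T(q/\eps^2)^{q/2}$. The polynomial
\[
P(y)=y_d^{\bar q}-\sum_{i\notin I}x_{i,d}^{\bar q}\frac{P_i(y)}{P_i(x_i)}
\]
vanishes at $x_i$ for $i\notin I$ and is monic of degree $\bar q$ in $y_d$. After multiplication by $\varphi$, the sum has norm at most
\[
nC^TT^{\beta T/4}\eps^{\bar q}(q/\eps^2)^{q/2}=nC^TT^{\beta T/4}q^{\bar q/2}(\eps^2/q)^{(\bar q-q)/2}\le T^dC^TT^{-\beta T/4}q^{\bar q/2}.
\]
This is at most $q^{\bar q/2}$ for large $T$. Hence $\|\varphi P\|_k^2\le C^{\bar q}\bar q^{\,\bar q}$.

Choose a real polynomial $S$ of degree at most $r$ that vanishes at $x_i$ for $i\in I$ and whose largest coefficient has modulus one. By \eqref{eq:fock}, multiplication by a monomial of degree at most $r$ increases $\|\varphi P\|_k^2$ by a factor of at most $C^r(T+\bar q+r)^r$. As $S$ has at most $2^{dr}$ terms,
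\[
\|\varphi PS\|_k^2\le C^{\bar q+r}\bar q^{\,\bar q}(T+\bar q+r)^r.
\]
Apply \eqref{eq:poly-small} to $S$ and, in dimension one, to $P(y',\cdot)$ for each $y'$. For large $C$, each of the sets $\{|P|\le C^{-\bar q}\}$ and $\{|S|\le C^{-r-1}\}$ occupies at most a third of $D$. Thus $\sup_D|\varphi PS|\ge C^{-(\bar q+r)}$. Since $\varphi PS$ vanishes on $X_n$, Lemma~\ref{lem:dual} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In (a) and (b) we may take $\sigma=0$. Recall that $\eps^{-2}=m^{\lambda-1}$. Throughout, $m$ is large.

(a) Let $\beta=\eta/(8d)$ and $\delta=\min\{\beta,c_0\beta/(d+2)\}$. Take
\[
q=\lfloor(1-4\beta)m\rfloor,\qquad r=\lfloor\beta m\rfloor,\qquad\kappa=\max\{1,\lambda/(1+2\delta)\}.
\]
Then $m/3\le q\le T\le m^{1+\delta}$. The first condition in \eqref{eq:slab-hyp} is trivial if $\kappa=1$. Otherwise $T^\kappa\le m^{(1+\delta)\lambda/(1+2\delta)}\le m^{\lambda-\delta/2}\le qm^{\lambda-1}$. The second condition holds because $\kappa^{d-1}q^d\ge(1-2d\delta-5d\beta)\lambda^{d-1}m^d\ge(1-\eta)\lambda^{d-1}m^d$. We have $\bar q\le(1-3\beta)m+1$ and $T+\bar q+r\le m^2$. Lemma~\ref{lem:slab} gives
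\[
v_0(X_n)\ge C^{-m}m^{-(1-\beta)m-1}>m^{-m},
\]
except with probability $Cm^{d\delta-c_0\beta}\le m^{-\delta}$.

(b) Keep this $\delta$, but now take $\beta=(d+1)/c_0$, $r=0$, $q=\lfloor m/(2\beta+4)\rfloor$ and $\kappa=\max\{1,\lambda/(2+2b)\}$. If $\kappa>1$, then $\lambda>2$ and $T\le m^{1+b}$, so $T^\kappa\le m^{\lambda/2}\le m^{\lambda-1}$. Thus \eqref{eq:slab-hyp} holds if $c$ is small. Since $\bar q\le m/2$, we obtain $v_0(X_n)\ge C^{-m}m^{-m/2}>m^{-m}$, except with probability $C/T\le m^{-\delta}$.

(c) Put all centres at the origin, and let $f(y)=\varphi(y)y_d^q$ with $q=\lceil(1-\eta)m\rceil$. Then
\[
\|f\|_k^2+\sigma^{-2}\sum_if(x_i)^2\le\ell^{2q}q!+m^{\lambda q}\eps^{2q}\le(\ell^{2q}+1)m^q.
\]
Lemma~\ref{lem:dual} at the point $(0,\dots,0,1)$ gives $v_\sigma(X_n)\ge C^{-m}m^{-q}>m^{-m}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
The failure probabilities in Theorem~\ref{thm:main} are summable in $n$, so the upper bounds below hold almost surely for large $n$.

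(a) Let $m=t(d!\,n)^{1/d}(1+2ad)^{1/d-1}$ for fixed $t>0$. Then $\lambda\to1+2ad$, $\lambda^{d-1}m^d/(d!\,n)\to t^d$ and $\log m\sim d^{-1}\log n$. Theorem~\ref{thm:main} applies if $t<1$, and Theorem~\ref{thm:sharp}(a) if $t>1$. Let $t\to1$; for the lower bound, let it do so sufficiently slowly with $n$.

(b) Let $m=t\,n^{(1-\gamma(d-1))/d}(\log n)^{1-1/d}$. Then $\lambda$ is bounded by a fixed power of $m$, and $\lambda^{d-1}m^d/n$ tends to a positive constant times $t^d$. Apply Theorem~\ref{thm:main} with small $t$ and Theorem~\ref{thm:sharp}(b) with large $t$.

(c) In the first case Theorem~\ref{thm:main} applies, for each fixed $m\ge m_0$, to all large $n$. In the second case apply Lemma~\ref{lem:slab} with $\beta=(d+1)/c_0$, $q=1$, $r=0$ and $\kappa=T=(d!\,n)^{1/(d-1)}$. The assumption on $\eps_n$ gives $T^T\le\eps_n^{-2}$. The resulting lower bound does not depend on $n$ and fails with probability at most $C/T$.
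\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:measure}]
Let $\lambda_*=(d!\,n/(2m^d))^{1/(d-1)}\ge1$ and $1/\eps=\lfloor m^{(\lambda_*-1)/2}\rfloor$. For $m\ge16$ we have $\lambda_*/2\le\lambda\le\lambda_*$. Tile $D$ by cubes of side $2\eps$. Conditionally on the tiles in which they fall, $n$ independent uniform points form an $\eps$-jittered design. Apply Theorem~\ref{thm:main} with $\eta=1$ and average over the tiles.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
For any $X_n$ there is a polynomial $S$ of degree at most $r=\lceil(d!\,n)^{1/d}\rceil$ that vanishes on $X_n$ and whose largest coefficient has modulus one. Lemma~\ref{lem:dual}, \eqref{eq:fock} and \eqref{eq:poly-small}, applied to $\varphi S$, give $v_{\sigma_n}(X_n)\ge C^{-r}r^{-r}$. The function $k(\cdot,0)$ gives $v_{\sigma_n}(X_n)\ge\sigma_n^2/(\sigma_n^2+n)$. Hence $\log v_{\sigma_n}(X_n)\ge-(1+o(1))L_n$.

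For the converse, fix $\eta\in(0,1/5)$. Choose a cube containing $D$ and a subset of this cube, of probability greater than $1-\eta$, on which the density is bounded. The points that fall in this subset are independent with a common bounded density. Almost surely, for large $n$, the first $n'=\lceil(1-2\eta)n\rceil$ of them belong to $X_n$. Their joint density is at most $C^n$ times the uniform one on the cube.

Define $m$ by $m\log m=(1-5\eta)L_n$. Then $m\to\infty$ and $m\le(1-5\eta+o(1))(d!\,n)^{1/d}$. For large $n$, both conditions in \eqref{eq:hyp} therefore hold with $n'$, $\sigma_n$ and $\lambda=1$. After rescaling the cube, Theorem~\ref{thm:main} with $\eps=1$ bounds the variance for these $n'$ points by $m^{-m}$, except with probability $C^nm^{-cn'}$. This is summable. So almost surely $\log v_{\sigma_n}(X_n)\le-(1-5\eta)L_n$ for large $n$, and we let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
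Take $R$, $B$ and $\mu$ from \eqref{eq:parameters}. Suppose that $\cond(\K_n)\le R^{2M}$ and $v_0(X_n)>m^{-m}$. By Lemma~\ref{lem:dual} there are $x\in D$ and $f$ vanishing on $X_n$ with $\|f\|_k\le1$ and $|f(x)|>R^{-m}$. We apply Lemma~\ref{lem:count} with
\[
\zeta_i=\frac{x_i-x}{2R},\qquad\tau_i^2=nR^{-2M'},\qquad M'=M+1+\frac{2\log B}{\log R}.
\]
The map $f_1\mapsto f_1(x+2R\,\cdot)$ from $H(k)$ to $H^2$ has norm at most $B$. For $u\in\R^n$, therefore,
\[
u^\top\K_nu=\sup_{\|f_1\|_k\le1}\Big|\sum_iu_if_1(x_i)\Big|^2\le B^2\sup_{\|g\|\le1}\Big|\sum_iu_ig(\zeta_i)\Big|^2=B^2nR^{-2M'}\,u^\top EE^*u.
\]
All entries of $\K_n$ are at least $e^{-2d/\ell^2}\ge B^{-2}$. Its largest eigenvalue is thus at least $nB^{-2}$, and its smallest is at least $nB^{-2}R^{-2M}$. So every eigenvalue of the real matrix $EE^*$ is at least $B^{-4}R^{2(M'-M)}=R^2$, which means that $N=n$.

The test functions $g=f(x+2R\,\cdot)/f(x)$ and $g=1$ give $\Theta_j\le\min\{R^{2\mu},1+R^{2(M'-j)}\}$. Hence \eqref{eq:count2} applies with $t=M'$ and $h(j)=\min\{\mu,M'-j\}$. Put
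\[
\Psi(m,M)=\vol\{u\in[0,\infty)^d:u_1\le m,\ \|u\|_1\le M\}=\frac{M^d-(M-m)^d}{d!}\ge\frac{mM^{d-1}}{d!}.
\]
Comparison with unit cubes gives $\sum_{|\gamma|\le M'}h(|\gamma|)\le\Psi(\mu,M'+d)$. The volume $\Psi$ is non-decreasing in both arguments and homogeneous of degree $d$. Both $\mu/m$ and $(M'+d)/M$ are at most $1+C/\log m$. Consequently
\[
n\le\frac{\log m}{\log(m/2)}\Big(1+\frac C{\log m}\Big)^d\Psi(m,M)+CM^{d-1}<\Big(1+\frac{C'}{\log m}\Big)\Psi(m,M),
\]
where $C'$ depends only on $d$ and $\ell$. This contradicts the second hypothesis if its constant is $C'$.
\end{proof}

\subsection{Proof for Section~\ref{sec:analytic}}\label{sec:proofs-analytic}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
By \eqref{eq:extension} there are $\rho>0$ and $B\ge1$ such that every $f$ with $\|f\|_k\le1$ is holomorphic and bounded by $B$ on $\{|\im z|<\rho\}$. Take $R=R_0$ and $m_0$ from Proposition~\ref{prop:core} with $\eta=1$. Fix $r\le\rho/(4R)$ with $1/r\in\N$.

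Divide each $Q_i$ into congruent subcubes of half-side $\eps r/2$, and condition on the subcubes in which the points fall. Tile $D$ by cubes of half-side $r/2$. One tile contains the centres of $n'\ge(r/2)^dn$ of the selected subcubes. The concentric cube $D'$ of half-side $r$ contains these subcubes. The translation and dilation that map $D'$ onto $D$ turn the $n'$ points into an $(\eps/2)$-jittered design and $F=f/B$ into an element of $\B_R$. The corresponding $\lambda$ is at most $CL$. Put
\[
m=c_2\min\{n^{1/d}L^{1/d-1},\ L^{-1}\log(n/\sigma^2)\},
\]
where $c_2>0$ is small. It suffices to prove that $v_\sigma(X_n)\le Ce^{-cm}$. If $m<m_0$, this follows from $v_\sigma(X_n)\le\Phi(0)$. If $m\ge m_0$, then $\log(n/\sigma^2)\ge m_0/c_2$, and for $c_2$ small enough we have $n'\ge2\lambda^{d-1}m^d/d!$ and $\sigma^2/n'\le R^{-4\lambda m}$. By Proposition~\ref{prop:core}, with probability at least $1-e^{-cn}$ every $f$ that satisfies the constraint in Lemma~\ref{lem:dual} has $\sup_{D'}|F|\le R^{-m}$.

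It remains to pass from $D'$ to $D$. Let $F\not\equiv0$, $y\in\R^d$ and $W=\max_{|z-y|\le2r}|F(z)|$. Since $20r<\rho$, Lemma~\ref{lem:small} applies to $z\mapsto F(y+rz)$ with $A=1+\log(1/W)$. It gives $\max_{y+[-r,r]^d}|F|\ge e^{-CA}W$, and hence
\[
\max_{y+[-2r,2r]^d}|F|\le W\le C\Big(\max_{y+[-r,r]^d}|F|\Big)^c.
\]
Starting from $D'$ and moving the centre by at most $r$ at a time, we reach every point of $D$ in a bounded number of steps. Thus $\sup_D|F|\le Ce^{-cm}$, and Lemma~\ref{lem:dual} completes the proof.
\end{proof}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

H.~Alexander and B.~A. Taylor (1984). Comparison of two capacities in $\C^n$. \emph{Mathematische Zeitschrift}, 186.

B.~Beckermann and A.~Townsend (2017). On the singular values of matrices with displacement structure. \emph{SIAM Journal on Matrix Analysis and Applications}, 38.

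J.-P. Demailly (1992). Regularization of closed positive currents and intersection theory. \emph{Journal of Algebraic Geometry}, 1.

T.~Karvonen and C.~J. Oates (2026). Why not to use the Gaussian kernel. arXiv:2608.26974.

T.~Karvonen and Y.~Suzuki (2022). Approximation in Hilbert spaces of the Gaussian and related analytic kernels. arXiv:2209.12473.

D.~Krieg and M.~Ullrich (2026). Approximation of functions: Optimal sampling and complexity. arXiv:2602.02066.

B.~Ya. Levin (1964). \emph{Distribution of Zeros of Entire Functions}. American Mathematical Society.

N.~Littlestone and M.~K. Warmuth (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

H.~Q. Minh (2010). Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory. \emph{Constructive Approximation}, 32.

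F.~Nazarov, M.~Sodin and A.~Volberg (2003). Local dimension-free estimates for volumes of sublevel sets of analytic functions. \emph{Israel Journal of Mathematics}, 133.

T.~Ohsawa and K.~Takegoshi (1987). On the extension of $L^2$ holomorphic functions. \emph{Mathematische Zeitschrift}, 195.

C.~Rieger and B.~Zwicknagl (2010). Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning. \emph{Advances in Computational Mathematics}, 32.

R.~Schaback (1995). Error estimates and condition numbers for radial basis function interpolation. \emph{Advances in Computational Mathematics}, 3.

D.~A. Spielman and S.-H. Teng (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51.

E.~Vazquez and J.~Bect (2010). Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. \emph{Journal of Statistical Planning and Inference}, 140.

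H.~Wendland (2005). \emph{Scattered Data Approximation}. Cambridge University Press.

D.~Yarotsky (2013). Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes. \emph{Journal of Approximation Theory}, 166.

Y.~Yomdin (2011). Remez-type inequality for discrete sets. \emph{Israel Journal of Mathematics}, 186.

\endgroup

\end{document}
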